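\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\com{\mathbb{C}}
\def\calb{\mathcal{B}}
\def\calf{\mathcal{F}}
\def\calg{\mathcal{G}}
\def\calh{\mathcal{H}}
\def\calu{\mathcal{U}}
\def\calx{\mathcal{X}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Convergence of KKL Observers with Generic LTI Filters for Uniformly Detectable Lipschitz Systems with Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kazantzis-Kravaris-Luenberger (KKL) observer filters the output of a system and then inverts a mapping. It includes as a special case the LTI extension used in dynamic regressor extension and mixing (DREM). For nonautonomous systems, distinguishability is known to make the mapping injective at each time for almost all filters, but this does not yield convergence. We close this gap for Lipschitz systems with $n$ states in a compact set and inputs of uniformly bounded variation on unit intervals. The only observability hypothesis is {\em uniform detectability}. We prove that, for each input, the noise-free observer converges for almost every filter of order $2n+2$ whose decay rate exceeds the Lipschitz constant of the vector field. Slower filters work if the order is raised. The reason is that injectivity deteriorates at most {\em polynomially} in time. In general the order cannot be lowered, and a polynomial loss cannot be avoided by any LTI filter. If the inputs are sampled and quantized, and the decay rate also exceeds their information rate, then almost every such filter gives an observer that is robust to measurement noise {\em for all admissible inputs at once}. The main tool is a quantitative form of Coron's lemma.
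\end{abstract}

\begin{IEEEkeywords}
nonlinear observers, time-varying systems, parameter estimation, persistent excitation
\end{IEEEkeywords}

%%%%%%%%
\section{Introduction}
\label{sec1}
%%%%%%%%

This note deals with the online reconstruction of the state $x(t)\in\rea^n$ of the system
\begin{equation}
\label{sys}
\dot x=f(x,u),\qquad y=h(x,u),
\end{equation}
from its input $u$ and its output $y(t)\in\rea^m$. Time-varying systems correspond to $u(t)=t$, and parameter estimation to $f=0$. In particular, $x=\theta\in\rea^q$ and $u=\phi$ give the linear regression equation (LRE)
\begin{equation}
\label{lre}
y(t)=\phi^\top(t)\theta .
\end{equation}

The KKL observer \cite{LUE,KAZKRA} passes $y$ through a stable linear time-invariant (LTI) filter. The filter state approaches $T(x(t),t)$ exponentially, where the mapping $T$ is determined by the model and the past input. The estimate is obtained by inverting $T(\cdot,t)$. For {\em autonomous} systems this works under very weak conditions \cite{ANDPRA,BRIetal}. There $T$ may be taken independent of time, and it is injective for almost every suitable filter as soon as distinct states have distinct past outputs. On a compact set its inverse is then uniformly continuous, so the estimate converges.

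For {\em nonautonomous} systems the last step fails. Bernard and Andrieu \cite{BERAND} proved that distinguishability still makes $T(\cdot,t)$ injective at each time. However, the continuity of the inverse could degrade faster than the filter converges. Their convergence theorem therefore relies on injectivity that is uniform in time, which they obtain from strong differential observability and high gain. A similar division is found in discrete time \cite{TRABER}, and the recent existence results of \cite{YIFANORT} also rest on injectivity at each time. Yi and Ortega \cite{YIORT} met this obstacle in their study of the DREM estimator \cite{ARAetal} for \eqref{lre}. To obtain a bound that is uniform in time they added, to persistent excitation (PE), a rank condition on the derivatives of $\phi$.

Our aim is to decide whether the observer converges without such additional conditions. For Lipschitz, uniformly detectable systems on a compact set, as specified in Section~\ref{sec3}, the answer has three parts.
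\begin{enumerate}
\item[(i)] For each input, the noise-free observer converges for almost every filter of order $2n+2$ whose decay rate exceeds the Lipschitz constant of $f$. This order is independent of $m$.
\item[(ii)] The convergence cannot be derived from uniform injectivity, which may fail for {\em every} LTI filter of {\em every} order.
\item[(iii)] Uniform injectivity is recovered, for almost every filter and all admissible inputs simultaneously, when the inputs are digital and the decay rate also exceeds their information rate.
\end{enumerate}

\emph{Notation}. We write $|\cdot|$ for the Euclidean and induced norms, $\vol$ for Lebesgue measure, $\Var_J$ for total variation on an interval $J$, and $\mathbb{S}^{j}$ for the unit sphere of $\rea^{j+1}$. The vector of $\ell$ ones is ${\bf 1}_\ell$. The letter $C$ denotes positive constants whose value may change from line to line.

%%%%%%%%
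\section{KKL Observers and Extended Regressors}
\label{sec2}
%%%%%%%%

We first define the observer and then recall what is known about it.

\subsection{KKL observer}

Let $\calu$ be a set of admissible inputs $u:[0,\infty)\to U\subset\rea^{n_u}$, possibly a singleton, and let $\calx\subset\rea^n$ be compact. For each $u\in\calu$ and $t\ge0$ we are given a nonempty compact set $\calx_u(t)\subset\calx$, and we consider the solutions with $x(t)\in\calx_u(t)$. One may take $\calx_u(t)=\calx$, or the set reached at time $t$ from a compact set of initial states.

For a given input, let $y_{x,t}(s)$ be the output at time $s$ of the solution that passes through $x$ at time $t$. For a Hurwitz matrix $A\in\rea^{\ell\times\ell}$ and $B\in\rea^{\ell\times m}$, define
\begin{equation}
\label{T}
T(x,t):=\int_0^t e^{A(t-s)}B\,y_{x,t}(s)\,ds .
\end{equation}
This mapping depends only on the past of $u$. The observer is
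\begin{equation}
\label{obs}
\begin{aligned}
\dot z&=Az+B(y+v),\\
\hat x(t)&\in\argmin_{\xi\in\calx_u(t)}|T(\xi,t)-z(t)|,
\end{aligned}
\end{equation}
where $v$ is a bounded measurement noise. The residual $w(t):=z(t)-T(x(t),t)$ equals
\begin{equation}
\label{w}
w(t)=e^{At}z(0)+\int_0^te^{A(t-s)}Bv(s)\,ds .
\end{equation}
Since $x(t)$ is a candidate in the minimization,
\begin{equation}
\label{res}
|T(\hat x(t),t)-T(x(t),t)|\le 2|w(t)| .
\end{equation}

For $\varepsilon>0$ we introduce the {\em injectivity margin}
\begin{equation}
\label{mu}
\mu_\varepsilon(t):=\inf_{\substack{x_a,x_b\in\calx_u(t)\\ |x_a-x_b|\ge\varepsilon}}|T(x_a,t)-T(x_b,t)|,
\end{equation}
with $\inf\emptyset=\infty$. It is nondecreasing in $\varepsilon$, and \eqref{res} gives
\begin{equation}
\label{imp}
2|w(t)|<\mu_\varepsilon(t)\quad\Longrightarrow\quad|\hat x(t)-x(t)|<\varepsilon .
\end{equation}
Injectivity at time $t$ means that $\mu_\varepsilon(t)>0$ for all $\varepsilon$. Uniform injectivity requires $\liminf_{t\to\infty}\mu_\varepsilon(t)>0$ for all $\varepsilon$.

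The classical choice of filter is the bank
\begin{equation}
\label{bank}
\dot z_i=-\lambda_iz_i+y,
\end{equation}
with real or complex $\lambda_i$. Under suitable regularity hypotheses, the following facts are proven in \cite[Theorems 2 and 3]{BERAND}.
\begin{enumerate}
\item[\textbf{F1}] Suppose that, for a given input, distinct states have distinct outputs over a past window of fixed length. Then, for almost every choice of $n+1$ complex poles in \eqref{bank}, $T(\cdot,t)$ is injective at each sufficiently large time.
\item[\textbf{F2}] If the system is strongly differentially observable, then $T$ is uniformly injective for sufficiently fast filters whose order matches the order of observability.
\end{enumerate}

\subsection{DREM with LTI filters}

For the LRE \eqref{lre}, the extension of Lion \cite{LIO} is
\begin{equation}
\label{lion}
\dot\Phi=-\Lambda\Phi+\Lambda{\bf 1}_\ell\phi^\top,\qquad
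\dot Y=-\Lambda Y+\Lambda{\bf 1}_\ell\, y,
\end{equation}
with $\Lambda=\diag(\lambda_1,\dots,\lambda_\ell)$. As observed in \cite{ORTetal}, this is a KKL filter: for zero initial conditions, $T(\theta,t)=\Lambda^{-1}\Phi(t)\theta$. Let $\Delta_N:=\det(\Phi^{\mathsf H}\Phi)$. For almost every choice of $q+1$ complex poles, the results of \cite{YIORT} are as follows.
\begin{enumerate}
\item[\textbf{C1}] If $\phi$ is exciting on one interval, then $\Delta_N(t)>0$ for all large $t$.
\item[\textbf{C2}] Let $\phi$ be PE and smooth with bounded derivatives. If $[\phi\;\,\dot\phi\,\cdots\,\phi^{(q-1)}]$ is uniformly nonsingular on a subinterval of fixed length of each window, then $\Delta_N$ is PE.
\end{enumerate}

Neither \textbf{F1} nor \textbf{C1} bounds the margin from below as $t\to\infty$, so neither can be combined with \eqref{imp}. The four facts are recalled for comparison and are not used in our proofs.

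%%%%%%%%
\section{Regularity and Detectability Conditions}
\label{sec3}
%%%%%%%%

Two conditions are imposed on the system. The first concerns regularity.

\begin{assumption}
\label{ass1}
The functions $f$ and $h$ are bounded and continuous on $\rea^n\times U$. The function $f$ is Lipschitz in $x$, with a constant $L\ge0$ independent of $u$, and $h$ is Lipschitz in $(x,u)$. Moreover, $\Var_{[t,t+1]}u$ is bounded uniformly in $t\ge0$ and $u\in\calu$.
\end{assumption}

As usual, global bounds are obtained by modifying $f$ and $h$ outside $\calx$, and $L$ refers to the modified vector field. The set $U$ need not be bounded. Inputs with bounded derivative are covered, as are bounded inputs that are piecewise constant with a dwell time.

The second condition asks that two solutions which are far apart now have produced different outputs recently.

\begin{definition}
\label{def1}
The system \eqref{sys} is {\em uniformly detectable} (UD) if for every $\varepsilon>0$ there are $\tau,\delta>0$ such that
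\begin{equation}
\label{ud}
\int_{t-\tau}^t|y_{x_a,t}(s)-y_{x_b,t}(s)|^2ds\ge\delta
\end{equation}
for all $u\in\calu$, $t\ge\tau$ and $x_a,x_b\in\calx_u(t)$ with $|x_a-x_b|\ge\varepsilon$. It is {\em Lipschitz distinguishable} if, for some $\tau,\delta>0$, this integral is at least $\delta|x_a-x_b|^2$ for all $u\in\calu$, $t\ge\tau$ and $x_a,x_b\in\calx_u(t)$.
\end{definition}

\begin{remark}
For the LRE with $\theta$ in a ball, both properties are equivalent to PE of $\phi$. In general UD involves no derivatives of the output, and $\tau$ may depend on $\varepsilon$. For instance, take $\dot x=0$ and $y=ux_1^3+(1-u)x_2$, with a sampled input $u(t)\in\{0,1\}$ that uses both values in every window of a fixed length. This system is UD, but it is neither differentially observable nor Lipschitz distinguishable. Section~\ref{sec5} shows that UD is necessary for robust estimation.
\end{remark}

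%%%%%%%%
\section{Main Result}
\label{sec4}
%%%%%%%%

For $\alpha>0$, let $\calf_\alpha$ be the open set of pairs $(A,B)\in\rea^{\ell\times\ell}\times\rea^{\ell\times m}$ for which all eigenvalues of $A$ have real part less than $-\alpha$. Robustness will be expressed by the inequality
\begin{equation}
\label{star}
|x_a-x_b|\le\rho\big(|T(x_a,t)-T(x_b,t)|+e^{-t}\big)
\end{equation}
for all $x_a,x_b\in\calx_u(t)$, with $\rho$ of class $\mathcal K_\infty$. By \eqref{res}, it implies the input-to-state estimate
\begin{equation}
\label{iss}
|\hat x(t)-x(t)|\le\rho\big(2|w(t)|+e^{-t}\big)
\end{equation}
for every solution, every $z(0)$ and every noise.

\begin{proposition}
\label{pro1}
Let the system \eqref{sys} satisfy Assumption~\ref{ass1} and be UD. Fix $\alpha>0$ and an integer
\begin{equation}
\label{order}
\ell>1+2n\max\{1,L/\alpha\}.
\end{equation}
In particular, $\ell=2n+2$ is allowed when $\alpha\ge L$.
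\begin{itemize}
\item[\textbf{P1}] Fix $u\in\calu$. For almost every $(A,B)\in\calf_\alpha$ and every $\varepsilon>0$, there are $c,t_\star>0$ such that
\begin{equation}
\label{poly}
\mu_\varepsilon(t)\ge t^{-c},\qquad\forall t\ge t_\star .
\end{equation}
If $v=0$, or if $v$ decays faster than every power of $t$, then for every $z(0)$
$$
\lim_{t\to\infty}|\hat x(t)-x(t)|=0,
$$
uniformly over the solutions of \eqref{sys}.

\item[\textbf{P2}] Suppose also that the system is Lipschitz distinguishable, that $\partial f/\partial x$ is Lipschitz in $x$ uniformly in $u$, that $\partial h/\partial x$ is Lipschitz in $(x,u)$, and that $\alpha>2L$. Fix $u\in\calu$. For almost every $(A,B)\in\calf_\alpha$ there are $c,t_\star>0$ such that
$$
|T(x_a,t)-T(x_b,t)|\ge t^{-c}|x_a-x_b|
$$
for $t\ge t_\star$ and $x_a,x_b\in\calx_u(t)$. For $v=0$ the estimation error is $O(e^{-\alpha t})$.

\item[\textbf{P3}] Let $(A,B)$ be drawn from a probability density on $\calf_\alpha$, and let $\kappa\in(0,1)$. There is $\rho\in\mathcal K_\infty$ such that, for each $u\in\calu$ and each integer $k\ge1$, with probability at least $1-\kappa$ inequality \eqref{star} holds for all $t\in[k-1,k]$.

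\item[\textbf{P4}] Suppose that $U$ has finite cardinality $|U|\ge2$ and that, for some $T_s>0$, all inputs are constant on the intervals $[jT_s,(j+1)T_s)$. Put $R:=T_s^{-1}\ln|U|$ and assume
\begin{equation}
\label{orderR}
\ell>1+2n\max\{1,L/\alpha\}+R/\alpha .
\end{equation}
For almost every $(A,B)\in\calf_\alpha$ there is $\rho\in\mathcal K_\infty$ such that \eqref{star} and \eqref{iss} hold for all $u\in\calu$ and all $t\ge0$.
\end{itemize}
The same claims hold for the bank \eqref{bank} with $\ell_1$ real and $\ell_2$ complex poles, where $\ell_1+2\ell_2=\ell$ and $\mathrm{Re}\,\lambda_i>\alpha$. The measure is then that of $\rea^{\ell_1}\times\com^{\ell_2}$.
\end{proposition}

\begin{IEEEproof}
The plan is to regard the differences of past outputs as points of a function space. Over all times and inputs they lie in one compact set, which is in general of infinite dimension. Over one unit of time they fill a subset of dimension less than $\ell$. Lemma~\ref{lem1} in the Appendix then bounds, uniformly in time, the measure of the filters with a small margin. All four claims follow from bounds of this kind. The lemma covers both types of filter, so we write the proof for $(A,B)$.

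\emph{Step 1: the space of past signals.} Let $E$ be the Banach space of measurable $g:[0,\infty)\to\rea^m$ with finite norm
$$
\|g\|:=\int_0^\infty e^{-\alpha s}|g(s)|\,ds,
$$
and for $(A,B)\in\calf_\alpha$ set
\begin{equation}
\label{H}
\calh[g]:=\int_0^\infty e^{As}Bg(s)\,ds .
\end{equation}
For $M>0$ and $0\le\alpha_0<\alpha$, let $\calb(M,\alpha_0)$ consist of the functions with
$$
\sup_{[j,j+1]}|g|+\Var_{[j,j+1]}g\le Me^{\alpha_0j},\qquad j=0,1,\dots
$$
By Helly's selection theorem, every sequence in this set has a subsequence that converges pointwise to one of its members. By dominated convergence, the subsequence also converges in $E$ and in $L^2(0,\tau)$. Hence
\begin{equation}
\label{K}
K:=\Big\{g\in\calb(M,\alpha_0):\int_0^\tau|g(s)|^2ds\ge\delta\Big\}
\end{equation}
is a compact subset of $E\setminus\{0\}$.

For $\sigma\in[0,1]$, put $(S_\sigma g)(s):=g(s+\sigma)$. The operator $S_\sigma$ has norm at most $e^\alpha$ on $E$, and it maps $\calb(M,\alpha_0)$ into $\calb((1+e^{\alpha_0})M,\alpha_0)$. Furthermore,
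$$
\int_j^{j+1}|g(s+\sigma)-g(s+\sigma')|\,ds\le|\sigma-\sigma'|\Var_{[j,j+2]}g .
$$
Summing with the weights $e^{-\alpha j}$ gives
\begin{equation}
\label{shift}
\|S_\sigma g-S_{\sigma'}g\|\le C|\sigma-\sigma'|,\qquad g\in\calb(M,\alpha_0).
\end{equation}

We say that a subset of $E$ has {\em size} $(C_0,D)$ if, for every $r\in(0,1]$, it can be covered by at most $C_0r^{-D}$ sets of diameter at most $r$.

\emph{Step 2: one unit of time.} All constants in this step are independent of $u\in\calu$ and of the integer $k\ge1$. Let $\calx^+$ be a closed ball containing all points within distance $\sup|f|$ of $\calx$. Define
$$
p_\xi(s):=\begin{cases}y_{\xi,k}(k-s),&0\le s\le k,\\ 0,&s>k.\end{cases}
$$
Let $t=k-\sigma$ with $\sigma\in[0,1]$, and let $x\in\calx$. The solution through $x$ at time $t$ takes at time $k$ a value $\xi\in\calx^+$, and
\begin{equation}
\label{TH}
T(x,t)=\calh[S_\sigma p_\xi].
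\end{equation}

By Assumption~\ref{ass1}, all $p_\xi$ belong to one set $\calb(M,0)$. By \eqref{order}, we can choose $\beta\in(0,1]$ such that
$$
\beta L<\alpha,\qquad D:=1+2n/\beta<\ell .
$$
Gronwall's inequality and the boundedness of $h$ give
$$
\begin{aligned}
|p_\xi(s)-p_{\xi'}(s)|&\le C\min\{1,e^{Ls}|\xi-\xi'|\}\\
&\le Ce^{\beta Ls}|\xi-\xi'|^\beta ,
\end{aligned}
$$
so $\|p_\xi-p_{\xi'}\|\le C|\xi-\xi'|^\beta$. Consider the family
\begin{equation}
\label{fam}
\big\{S_\sigma(p_{\xi_a}-p_{\xi_b}):\xi_a,\xi_b\in\calx^+,\ \sigma\in[0,1]\big\}.
\end{equation}
Use a grid with mesh proportional to $r^{1/\beta}$ for $(\xi_a,\xi_b)$, and proportional to $r$ for $\sigma$. In view of \eqref{shift}, this shows that \eqref{fam} has size $(C,D)$.

Now fix $\varepsilon$ and take $\tau,\delta$ from Definition~\ref{def1}. Let $\calg_{u,k}$ be the part of \eqref{fam} that arises from times $t\ge\tau$ and from pairs $x_a,x_b\in\calx_u(t)$ with $|x_a-x_b|\ge\varepsilon$. By \eqref{ud}, all the sets $\calg_{u,k}$ lie in one set of the form \eqref{K}. By \eqref{TH},
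$$
\underline\mu_{u,k}:=\inf_{t\in[k-1,k],\,t\ge\tau}\mu_\varepsilon(t)=\inf_{g\in\calg_{u,k}}|\calh[g]| .
$$
Let $\Omega\subset\calf_\alpha$ be a compact set on which $A$ has distinct eigenvalues. An increasing sequence of such sets exhausts $\calf_\alpha$ up to a null set. Lemma~\ref{lem1} gives $C,\gamma>0$, which depend on $\varepsilon$ and $\Omega$ but not on $u$ or $k$, such that
\begin{equation}
\label{tail}
\vol\{(A,B)\in\Omega:\underline\mu_{u,k}<\eta\}\le C\eta^\gamma,\qquad\forall\eta>0 .
\end{equation}

\emph{Step 3: proof of \textbf{P1}.} With $\eta=k^{-2/\gamma}$, the right-hand side of \eqref{tail} is summable in $k$. By the Borel--Cantelli lemma, almost every pair in $\Omega$ satisfies $\underline\mu_{u,k}\ge k^{-2/\gamma}$ for all large $k$. For large $t\in[k-1,k]$ we have $k\le t^2$, so \eqref{poly} holds with $c=4/\gamma$. Countably many $\Omega$ and $\varepsilon$ suffice, so the exceptional set is null.

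Under the hypothesis on $v$, the residual \eqref{w} decays faster than every power of $t$, and it does not depend on the solution. The convergence follows from \eqref{poly} and \eqref{imp}.

\emph{Step 4: proof of \textbf{P2}.} Write $\xi_b=\xi$ and $\xi_a=\xi+d\nu$, with $\nu\in\mathbb S^{n-1}$ and $0<d\le\diam\calx^+$. Then
$$
\tilde p_{\xi,\nu,d}:=\frac{p_{\xi_a}-p_{\xi_b}}{d}=\int_0^1J_{\xi+\zeta d\nu}\,\nu\;{\rm d}\zeta,
\qquad J_\xi:=\frac{\partial p_\xi}{\partial\xi}.
$$
For $s\le k$ we have $J_\xi(s)=\frac{\partial h}{\partial x}\Psi_\xi(s)$, where
$$
\frac{{\rm d}\Psi_\xi}{{\rm d}s}=-\frac{\partial f}{\partial x}\Psi_\xi,\qquad\Psi_\xi(0)=I .
$$
Both Jacobians are evaluated at time $k-s$ along the solution that equals $\xi$ at time $k$.

We have $|\Psi_\xi(s)|\le e^{Ls}$ and $|{\rm d}\Psi_\xi/{\rm d}s|\le Le^{Ls}$. Along solutions, $\partial h/\partial x$ is bounded and has uniformly bounded variation on unit intervals. Thus all $\tilde p_{\xi,\nu,d}$ lie in one set $\calb(M,L)$. Variation of constants gives
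$$
|\Psi_\xi(s)-\Psi_{\xi'}(s)|\le C|\xi-\xi'|\int_0^se^{L(s-s')}e^{2Ls'}{\rm d}s',
$$
and therefore
$$
|J_\xi(s)-J_{\xi'}(s)|\le C(1+s)e^{2Ls}|\xi-\xi'| .
$$
Since $\alpha>2L$, these bounds and \eqref{shift} show that $(\xi,\nu,d,\sigma)\mapsto S_\sigma\tilde p_{\xi,\nu,d}$ is Lipschitz into $E$, uniformly in $k$. Its image has size $(C,2n+1)$, and $2n+1<\ell$.

Keep the elements that arise from $t\ge\tau$ and distinct $x_a,x_b\in\calx_u(t)$. For these, $e^{-L}d\le|x_a-x_b|\le e^Ld$. Lipschitz distinguishability therefore places them in a set of the form \eqref{K}, with $\alpha_0=L$ and with $\delta e^{-2L}$ in place of $\delta$. Moreover,
$$
T(x_a,t)-T(x_b,t)=d\,\calh[S_\sigma\tilde p_{\xi,\nu,d}].
$$
Lemma~\ref{lem1} and the argument of Step 3 give the claimed inequality, after increasing $c$ to absorb the factor $e^{-L}$. For $v=0$ we have $w(t)=O(e^{-\alpha't})$ with some $\alpha'>\alpha$, and \eqref{res} gives the rate.

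\emph{Step 5: proof of \textbf{P3}.} We may assume $\diam\calx>0$. Let $\varepsilon_j:=2^{-j}\diam\calx$ for $j\ge1$, and let $\tau_j$ be the corresponding windows. Given numbers $\eta_j>0$, define the $\mathcal K_\infty$ function
\begin{equation}
\label{rho}
\rho(s):=s+\sum_{j\ge1}2\varepsilon_j\min\Big\{1,\frac{s}{\min\{\eta_j,e^{-\tau_j}\}}\Big\}.
\end{equation}
Then \eqref{star} holds at every time $t$ at which
\begin{equation}
\label{all}
\mu_{\varepsilon_j}(t)\ge\eta_j\quad\text{for all $j$ with }\tau_j\le t .
\end{equation}
Indeed, for $x_a\ne x_b$ choose $j$ with $\varepsilon_j\le|x_a-x_b|\le2\varepsilon_j$. Either $|T(x_a,t)-T(x_b,t)|\ge\eta_j$ or $e^{-t}\ge e^{-\tau_j}$. In both cases the $j$-th term of \eqref{rho} contributes $2\varepsilon_j$ to the right-hand side of \eqref{star}.

Choose $\Omega$ with probability at least $1-\kappa/2$. By \eqref{tail} and absolute continuity, there are $\eta_j>0$, independent of $u$ and $k$, for which the set in \eqref{tail} with $(\varepsilon,\eta)=(\varepsilon_j,\eta_j)$ has probability at most $2^{-j-1}\kappa$. For pairs in $\Omega$ outside all these sets, \eqref{all} holds throughout $[k-1,k]$. Such pairs have probability at least $1-\kappa$.

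\emph{Step 6: proof of \textbf{P4}.} By the first part of Step 5, it suffices to prove that, for each $\varepsilon$, almost every pair satisfies $\inf_{u,k}\underline\mu_{u,k}>0$. This property and \eqref{orderR} are unaffected by a change of the unit of time, so we take $T_s=1$. By \eqref{orderR}, we can choose $\beta$ in Step 2 so that $D+R/\alpha<\ell$.

Given $r\in(0,1]$, put $j:=1+\lceil\alpha^{-1}\ln(1/r)\rceil$. Truncating $p_\xi$ to $[0,j]$ changes it by at most $Cr$ in $E$. The truncation is determined by $\xi$ and by the word of input values on the last $\min\{j,k\}$ periods before time $k$. There are at most $2|U|^j\le Cr^{-R/\alpha}$ such words.

If two pairs $(u,k)$ share the same word, their families \eqref{fam} lie within $Cr$ of each other. Hence $\bigcup_{u,k}\calg_{u,k}$ has size $(C,D+R/\alpha)$. It is still contained in one set \eqref{K}, so Lemma~\ref{lem1} gives
$$
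\vol\{(A,B)\in\Omega:\textstyle\inf_{u,k}\underline\mu_{u,k}<\eta\}\le C\eta^\gamma .
$$
Letting $\eta\to0$ finishes the proof.
\end{IEEEproof}

For the LRE, linearity halves the number of real filters required.

\begin{corollary}
\label{cor1}
Let $\phi$ be bounded and PE, with $\sup_t\Var_{[t,t+1]}\phi<\infty$, and let $\ell\ge q+1$. For almost every choice of real $\lambda_i>0$ in \eqref{lion} there is $c>0$ such that, for all initial conditions of the filters, $\Delta_N(t)\ge t^{-c}$ for large $t$. Moreover, $\hat\theta:=(\Phi^\top\Phi)^{-1}\Phi^\top Y$ converges exponentially to $\theta$.
\end{corollary}

\begin{IEEEproof}
For $\nu\in\mathbb S^{q-1}$, let $p_\nu(s):=\phi^\top(k-s)\nu$ on $[0,k]$, and let it vanish for $s>k$. For any $\alpha>0$, the family $\{S_\sigma p_\nu\}$ has size $(C,q)$. By PE it lies, for large $k$, in a fixed set \eqref{K}. If $\Phi(0)=0$, the response of the bank \eqref{bank} to $S_\sigma p_\nu$ is $\Lambda^{-1}\Phi(k-\sigma)\nu$. Apply Lemma~\ref{lem1} and the argument of Step 3 with $\alpha=1,\frac12,\frac13,\dots$ For almost all poles, the least singular value of $\Phi(t)$ is then eventually bounded below by a negative power of $t$. Nonzero initial conditions add exponentially decaying terms to $\Phi$ and to $Y-\Phi\theta$. Both claims follow.
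\end{IEEEproof}

Some comments on the scope of these results follow.

\begin{remark}
The bank with $n+1$ complex poles is the filter of \textbf{F1}. Under UD, and with $\mathrm{Re}\,\lambda_i>L$, claim \textbf{P1} thus proves convergence of that same observer. The required speed depends on $L$ only, and not on $\tau$ or $\delta$. For nonlinear regressions $L=0$, so no speed is required. In general, \eqref{order} allows arbitrarily slow filters of higher order.
\end{remark}

\begin{remark}
The exceptional sets in \textbf{P1}--\textbf{P3} depend on the input. These claims therefore do not cover feedback loops in which $u$ depends on $(A,B)$. Claim \textbf{P4} does, provided the controller keeps $u\in\calu$ and $x(t)\in\calx_u(t)$. It allows $\ell=2n+2$ whenever $\alpha>\max\{L,R\}$.
\end{remark}

\begin{remark}
As in \cite{BERAND}, $\ell$ is the order of the filter. Evaluating $T$ and solving the minimization are separate tasks, which we do not address. Exact knowledge of \eqref{T} is not needed, however. If \eqref{obs} uses a continuous approximation with uniform error $e_T(t)$, then \eqref{res} holds with $|w|+e_T$ in place of $|w|$. Every solution of the KKL equation
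$$
\frac{\partial T}{\partial t}+\frac{\partial T}{\partial x}f=AT+Bh
$$
on $\rea^n\times[0,\infty)$ with bounded initial value differs from \eqref{T} by an exponentially decaying term. The convergence in \textbf{P1} and \textbf{P2} therefore holds for all of them.
\end{remark}

%%%%%%%%
\section{Necessity and Counterexamples}
\label{sec5}
%%%%%%%%

We now examine the three restrictions in Proposition~\ref{pro1}: detectability, the order $2n+2$ and the polynomial loss. In both examples below $f=0$, $m=1$, $u(t)=t$ and $\calx_u(t)=\calx$. The function $h$ is smooth, and it is bounded together with all its derivatives.

\begin{proposition}
\label{pro2}
The following limitations hold.
\begin{itemize}
\item[\textbf{N1}] Under Assumption~\ref{ass1}, UD is necessary for the conclusion of \textbf{P3}. It is also necessary for the existence of any estimator, of any dimension, that satisfies
$$
|\hat x(t)-x(t)|\le\rho\Big(e^{-\alpha t}+\int_0^te^{-\alpha(t-s)}|v(s)|ds\Big)
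$$
for some $\alpha>0$ and $\rho\in\mathcal K_\infty$, and for all $u\in\calu$, $t\ge0$, bounded $v$ and solutions with $x(t)\in\calx_u(t)$.

\item[\textbf{N2}] For every $n$ there are a time-periodic, Lipschitz distinguishable system and $\varepsilon>0$ with the following property. For every stable filter $(A,B)$ of order $\ell\le2n+1$, the margin $\mu_\varepsilon$ vanishes somewhere in each interval $[k,k+1]$, $k\ge1$. Hence no function of $(z(t),t)$ converges to the state uniformly over the solutions.

\item[\textbf{N3}] There is a system with $n=1$ that is UD, with $\tau=2$ for all $\varepsilon$, and has the following property. For every $\ell$ and every stable filter $(A,B)$ of order $\ell$, there is $C$ such that
$$
\mu_\varepsilon(k)\le Ck^{-1/(\ell+2)},\qquad\varepsilon=2^{1-\ell},
$$
for infinitely many integers $k$. Hence $T$ is never uniformly injective.
\end{itemize}
\end{proposition}

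\begin{IEEEproof}
\emph{Proof of \textbf{N1}.} Let $x_a,x_b\in\calx_u(t)$ and $\tilde y:=y_{x_a,t}-y_{x_b,t}$. The signal $y_{x_a,t}$ is the exact output of one solution, and also the output of the other corrupted by the noise $\tilde y$. Applying the estimator to it and using the triangle inequality gives, after a change of $\rho$,
\begin{equation}
\label{nec}
|x_a-x_b|\le\rho\Big(e^{-\alpha t}+\int_0^te^{-\alpha(t-s)}|\tilde y(s)|ds\Big).
\end{equation}
If instead the conclusion of \textbf{P3} holds, take $\kappa=1/2$ and a compact set $\Omega\subset\calf_\alpha$ of probability greater than $1/2$. For each $(u,t)$, some pair in $\Omega$ satisfies \eqref{star}. Since $|e^{As}B|\le Ce^{-\alpha s}$ on $\Omega$, we again obtain \eqref{nec}, with a new $\rho$ and with $\min\{\alpha,1\}$ in place of $\alpha$.

For $t\ge\tau$, the argument of $\rho$ in \eqref{nec} is at most
$$
Ce^{-\alpha\tau}+\Big(\frac1{2\alpha}\int_{t-\tau}^t|\tilde y|^2ds\Big)^{1/2}.
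$$
Given $\varepsilon$, choose $\tau$ and $\delta$ with $\rho\big(Ce^{-\alpha\tau}+\sqrt{\delta/(2\alpha)}\big)<\varepsilon$. Then \eqref{ud} holds whenever $|x_a-x_b|\ge\varepsilon$.

\emph{Proof of \textbf{N2}.} Put $N:=2n+1$, and let ${\bf e}_1,\dots,{\bf e}_N$ be the canonical basis of $\rea^N$. Let $\calx$ be a union of disjoint translates $\calx_j^\pm$, $j=1,\dots,N$, of $[-1,1]^n$. Let $\varepsilon$ be the least distance between two of them. Let $\Pi_j:\rea^{2n}\to\rea^N$ insert a zero in position $j$. In the local coordinate $\xi\in[-1,1]^n$ of each cube, set
$$
F:=\begin{cases}3j\,{\bf e}_1+{\bf e}_j+\Pi_j(\xi,0)&\text{on }\calx_j^+,\\ 3j\,{\bf e}_1-\Pi_j(0,\xi)&\text{on }\calx_j^-,\end{cases}
$$
and extend $F$ to a smooth function with compact support. The map $F$ is isometric on each cube, and the images of the cubes are disjoint. Hence $F$ has a Lipschitz inverse on $F(\calx)$.

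The differences $F(x_a)-F(x_b)$, with $x_a\in\calx_j^+$ and $x_b\in\calx_j^-$, fill the face of $[-1,1]^N$ whose $j$-th coordinate is one. So every line through the origin of $\rea^N$ contains a difference $F(x_a)-F(x_b)$ with $|x_a-x_b|\ge\varepsilon$.

Define $h(x,t):=\phi^\top(t)F(x)$, with
$$
\phi(t):=\col\big(\sin\pi t,\ \sin3\pi t,\ \dots,\ \sin(2N-1)\pi t\big).
$$
Since $\int_{t-2}^t\phi\phi^\top ds=I$, the system is Lipschitz distinguishable. We have $T(x,t)=P(t)F(x)$, where $\dot P=AP+B\phi^\top$ and $P(0)=0$. Thus $\mu_\varepsilon(t)=0$ whenever $P(t)$ has a nontrivial kernel. This is always the case if $\ell<N$.

If $\ell=N$, the identity $\phi(t+1)=-\phi(t)$ gives
$$
P(k)=(-1)^{k-1}(I+e^A)^{-1}\big(I-(-e^A)^k\big)P(1).
$$
A real matrix $W$ with spectral radius less than one satisfies $\det(I+W)>0$. As $N$ is odd, it follows that $\det P(k)\det P(k+1)\le0$. Hence $\det P$ has a zero in $[k,k+1]$. At that time, two states at distance at least $\varepsilon$ produce the same $z$.

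\emph{Proof of \textbf{N3}.} Let $\calx=[0,1]$ and $x_i:=2^{1-i}$ for $i\ge1$. Take a smooth $\chi$ supported in $[\frac12,2]$ and strictly increasing on $[\frac12,1]$, with $\chi(1)=1$. Put $\chi_i(x):=\chi(x/x_i)$. Then $\chi_i(x_i)=1$, while $\chi_i$ vanishes at $0$ and at every $x_j$ with $j\ne i$. These functions separate the points of $\calx$: if $x'<x$ and $x\in(x_{i+1},x_i]$, then $\chi_i(x')<\chi_i(x)$.

For each $i$, choose a smooth $b_i:[0,1]\to\rea^{i+1}$ whose components have unit $L^2$ norm. We require the supports of all components of all $b_i$ to be pairwise disjoint compact subsets of $(0,1)$.

Define a sequence $c_i(0),c_i(1),\ldots$ in $\mathbb S^i$ by stages $j=1,2,\dots$ Stage $j$ runs through a $1/j$-net of $\mathbb S^i$ with at most $C_ij^i$ points, and repeats each point $j$ times in a row. Set
$$
\begin{aligned}
\psi_i(k+s)&:=c_i^\top(k)b_i(s),\qquad s\in[0,1),\\
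h(x,t)&:=\sum_{i\ge1}a_i\chi_i(x)\psi_i(t).
\end{aligned}
$$
Here $a_i>0$ is so small that the $i$-th term and its derivatives up to order $i$ are bounded by $2^{-i}$. Then $h$ is smooth, with bounded derivatives of all orders.

The $\psi_i$ are orthonormal on each $[k,k+1]$, so
$$
\int_k^{k+1}\!\!|h(x,s)-h(x',s)|^2ds=\sum_ia_i^2|\chi_i(x)-\chi_i(x')|^2 .
$$
The right-hand side is independent of $k$, continuous, and positive for $x\ne x'$. By compactness the system is UD with $\tau=2$.

Now take a stable filter of order $\ell$. The bounded sequence $d_k:=T(x_\ell,k)-T(0,k)$ satisfies
$$
\begin{aligned}
d_{k+1}&=e^Ad_k+a_\ell Wc_\ell(k),\\
W&:=\int_0^1e^{A(1-s)}Bb_\ell^\top(s)\,ds\in\rea^{\ell\times(\ell+1)} .
\end{aligned}
$$
There is $c_\star\in\mathbb S^\ell$ with $Wc_\star=0$. In stage $j$, the vector $c_\ell(k)$ stays within $1/j$ of $c_\star$ for $j$ consecutive steps. At the end $k_j$ of this run,
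$$
|d_{k_j}|\le C|e^{Aj}|+C/j\le C/j .
$$
Finally, $j\le k_j\le Cj^{\ell+2}$ and $\mu_{x_\ell}(k_j)\le|d_{k_j}|$, which gives the claim.
\end{IEEEproof}

\begin{remark}
The last example also shows that the noise condition in \textbf{P1} cannot be weakened to $v(t)\to0$. The vectors $d_{k_j}$ lie in the controllable subspace of $(A,B)$. Hence, with $z(0)=0$, a noise supported in the intervals $[k_j-1,k_j]$, and of size $O(1/j)$ there, achieves $w(k_j)=d_{k_j}$ for all $j$. At these times, the state $0$ with this noise and the state $x_\ell$ without noise produce the same $z$.
\end{remark}

%%%%%%%%
\appendix[A Quantitative Form of Coron's Lemma]
%%%%%%%%

Coron's lemma \cite[Lemma 3.2]{COR}, as used in \cite{ANDPRA,BERAND}, shows that the filters with zero margin form a null set. From its proof we borrow the observation that a zero of a nontrivial analytic function is a regular zero of one of its derivatives. Covering arguments for generic embeddings, and their combination with the Borel--Cantelli lemma, are used in \cite{SAUetal,HUNKAL} for maps that depend linearly on the random parameters. Quantitative versions of Sard's theorem go back to \cite{YOM}.

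The difficulty here is that the dependence on the poles may have zeros of high multiplicity $N$. A direct estimate then gives only $\eta^{1/N}$ for each real pole and requires $\ell>ND$, where $N$ may grow as $\varepsilon\to0$. We avoid this by selecting one scale that suits all the poles at once. The multiplicity then affects only the exponent $\gamma$.

\begin{lemma}
\label{lem1}
Let $K\subset E\setminus\{0\}$ be compact, let $C_0>0$ and let $0\le D<\ell$. Let $\Omega\subset\calf_\alpha$ be a compact set on which $A$ has distinct eigenvalues. There are $C,\gamma>0$ such that, for every $\calg\subset K$ of size $(C_0,D)$ and every $\eta>0$,
$$
\vol\Big\{(A,B)\in\Omega:\inf_{g\in\calg}|\calh[g]|<\eta\Big\}\le C\eta^\gamma .
$$
The same holds for the bank \eqref{bank} with $\ell_1+2\ell_2=\ell$. In that case $\Omega\subset\rea^{\ell_1}\times\com^{\ell_2}$ is a compact set on which $\mathrm{Re}\,\lambda_i>\alpha$, and $\calh[g]$ stacks the vectors $\int_0^\infty e^{-\lambda_is}g(s)ds$.
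\end{lemma}

\begin{IEEEproof}
For $g\in E$, the function
$$
G_g(\lambda,b):=\int_0^\infty e^{-\lambda s}\,b^\top g(s)\,ds
$$
is holomorphic on the connected set $\{\mathrm{Re}\,\lambda>\alpha\}\times\com^m$.

\emph{Step 1: modal coordinates.} Near a point of $\Omega$, let $-\lambda_1,\dots,-\lambda_p$ list the real eigenvalues of $A$ and one eigenvalue from each conjugate pair. Put $(\mathbb K_i,d_i):=(\rea,1)$ in the first case and $(\com,2)$ in the second, so that $\sum_id_i=\ell$. The $\lambda_i$ depend smoothly on $A$. So do suitable left eigenvectors $\mathsf w_i\in\mathbb K_i^\ell$, which we scale so that $|\mathsf w_i|\le1$. With
$$
\omega_i:=(\lambda_i,B^\top\mathsf w_i)\in\mathbb K_i^{1+m},
$$
we have $\mathsf w_i^\top\calh[g]=G_g(\omega_i)$.

The map $(A,B)\mapsto\omega:=(\omega_1,\dots,\omega_p)$ is a submersion. Indeed, the $\lambda_i$ can be varied independently by changing $A$, and for fixed $A$ the map $B\mapsto(B^\top\mathsf w_i)_i$ is a real-linear bijection. A submersion is a projection in suitable local coordinates. On a small neighborhood, the volume of a preimage is therefore at most a constant times the volume of the set. Finitely many such neighborhoods cover $\Omega$.

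It is thus enough to prove that $\vol Z_\eta\le C\eta^\gamma$, where
$$
Z_\eta:=\Big\{\omega\in\prod_iQ_i:\ \exists g\in\calg,\ \max_i|G_g(\omega_i)|<\eta\Big\}
$$
and the $Q_i\subset\mathbb K_i^{1+m}$ are compact boxes on which $\mathrm{Re}\,\lambda>\alpha$. The set $Z_\eta$ is relatively open, hence measurable. It suffices to treat small $\eta$, since $C$ may be enlarged.

The case of the bank reduces to the same estimate. There, $|\calh[g]|<\eta$ implies $|G_g(\lambda_i,b_i)|<\eta$ for all $|b_i|\le1$, and we integrate over small boxes of vectors $b_i$.

\emph{Step 2: bounded order of vanishing.} Let $\partial^I$ denote the complex derivative with multi-index $I$. For $g\ne0$, uniqueness of the Laplace transform shows that $G_g\not\equiv0$. So at each point some derivative of $G_g$ is nonzero. Differentiation under the integral gives $|\partial^IG_g|\le C_I\|g\|$ on $Q_i$. In particular, $\partial^IG_g(\omega_i)$ is jointly continuous in $(g,\omega_i)$. By compactness there are $N\ge1$ and $c_0>0$ such that, for all $i$,
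\begin{equation}
\label{flat}
\max_{|I|\le N}|\partial^IG_g(\omega_i)|\ge c_0,\qquad g\in K,\ \omega_i\in Q_i .
\end{equation}
Fix $C_1\ge1$ such that, on every $Q_i$ and for $|I|\le N+1$,
\begin{equation}
\label{C1}
\begin{aligned}
|\partial^IG_g|&\le C_1\|g\|&&\text{for }g\in E,\\
|\partial^IG_g|&\le C_1&&\text{for }g\in K .
\end{aligned}
\end{equation}

\emph{Step 3: a common scale.} Choose $\vartheta\in(0,\frac12)$ with
$$
\gamma_0:=(1-2\vartheta)\ell-D>0 .
$$
Let $J$ be the number of pairs $(i,I)$ with $1\le i\le p$ and $|I|\le N$. For $\eta<1$, define the increasing scales
$$
r_j:=\eta^{\vartheta^j},\qquad j=0,\dots,J+1,
$$
so that $r_0=\eta$ and $r_{j+1}=r_j^\vartheta$. Take $\eta$ so small that
$$
r_{J+1}\le c_0,\qquad C_1r_J^{1-\vartheta}\le\tfrac12 .
$$
For each $j\le J$, fix a set $\calg_j\subset\calg$ of at most $C_0r_j^{-D}$ points such that every point of $\calg$ is within $r_j$ of one of them.

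Let $\omega\in Z_\eta$, and let $g$ be as in the definition of $Z_\eta$. The $J$ numbers $|\partial^IG_g(\omega_i)|$ miss at least one of the $J+1$ disjoint intervals $[r_j,r_{j+1})$, $0\le j\le J$. Fix such a $j$ and write $r:=r_j$. Each of the numbers is then either less than $r$ or at least $r^\vartheta$.

For each $i$, the number with $I=0$ is less than $r$. By \eqref{flat}, some other number with the same $i$ is at least $r^\vartheta$. Pass from the first multi-index to the second, adding one derivative at a time. We find $I$, with $|I|<N$, and a coordinate $k$, both depending on $i$, such that
$$
|\partial^IG_g(\omega_i)|<r,\qquad|\partial_k\partial^IG_g(\omega_i)|\ge r^\vartheta .
$$
Choose $g'\in\calg_j$ with $\|g-g'\|\le r$. By \eqref{C1} and the smallness of $\eta$,
\begin{equation}
\label{trans}
|\partial^IG_{g'}(\omega_i)|\le2C_1r,\quad|\partial_k\partial^IG_{g'}(\omega_i)|\ge\tfrac12r^\vartheta .
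\end{equation}
The same $r$ and the same $g'$ serve for all $i$.

\emph{Step 4: the volume estimate.} Fix $j$, $g'$, $i$, $I$ and $k$. We bound the measure of the set of $\omega_i\in Q_i$ that satisfy \eqref{trans}. Freeze all coordinates but the $k$-th, which we call $\zeta$, and write $\psi(\zeta):=\partial^IG_{g'}(\omega_i)$. The variable $\zeta$ ranges over an interval or a rectangle, on which $|\psi''|\le C_1$.

Divide this range into at most $Cr^{-\vartheta d_i}$ convex cells of diameter at most $r^\vartheta/(2C_1)$. If $\zeta$ and $\zeta'$ lie in one cell and both satisfy \eqref{trans}, Taylor's formula gives
$$
\begin{aligned}
4C_1r&\ge|\psi(\zeta)-\psi(\zeta')|\\
&\ge\tfrac12r^\vartheta|\zeta-\zeta'|-\tfrac12C_1|\zeta-\zeta'|^2\ge\tfrac14r^\vartheta|\zeta-\zeta'| .
\end{aligned}
$$
Within each cell, the solutions of \eqref{trans} therefore form a set of diameter at most $16C_1r^{1-\vartheta}$. Sum over the cells and integrate over the frozen coordinates. This shows that \eqref{trans} defines a subset of $Q_i$ of measure at most $Cr^{(1-2\vartheta)d_i}$.

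The product of these subsets over $i$ has measure at most $Cr^{(1-2\vartheta)\ell}$. By Step 3, $Z_\eta$ is covered by such products, indexed by $j$, by $g'\in\calg_j$, and by a bounded number of choices of multi-indices and coordinates. Consequently,
$$
\vol Z_\eta\le C\sum_{j=0}^Jr_j^{(1-2\vartheta)\ell-D}\le C(J+1)\,\eta^{\gamma_0\vartheta^J}.
$$
No constant depends on $\calg$, and the lemma holds with $\gamma=\gamma_0\vartheta^J$.
\end{IEEEproof}

\end{document}
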